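\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\J{\mathcal{J}}
\def\Uad{\mathcal{U}_{ad}}
\def\dx{\,\mathrm{d}x}
\def\ds{\,\mathrm{d}s}
\def\dt{\,\mathrm{d}t}
\def\dq{\,\mathrm{d}x\,\mathrm{d}t}

\begin{document}

\title[A short proof of quadratic growth for a nonlocal control problem]{Optimal control of a nonlocal parabolic equation through its total mass: a short proof of quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal control, nonlocal nonlinearity, total mass, second-order optimality conditions}

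\begin{abstract}
Kenne, Djomegne and Mophou studied a tracking problem with box constraints and a positive Tikhonov weight for the equation $y_t-\Delta y+a(\int_\Omega y\,\mathrm{d}x)\,y=v\chi_\omega$ with Neumann boundary conditions. We give a short proof of their main result: a stationary control at which the Hessian of the cost is positive on the nonzero critical directions is a local minimizer in $L^2$, with quadratic growth. The total mass solves a scalar differential equation, so the state is given by an explicit formula in terms of the linear heat equation. The formula shows that the tracking term is twice continuously differentiable and weakly sequentially continuous on $L^2$, and these two properties suffice. Well-posedness, existence of optimal controls and the necessary conditions are recovered along the way. We assume a bounded Lipschitz domain, square integrable data, and a bounded nonnegative function $a$ of class $\mathcal{C}^2$.
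\end{abstract}
\maketitle

\section{Introduction}

Fix $T>0$, a bounded open set $\Omega\subset\R^n$ ($n\ge1$) with Lipschitz boundary, and a measurable set $\omega\subset\Omega$ of positive measure. Write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\omega_T=\omega\times(0,T)$. This paper concerns the problem
\begin{equation}\label{opt}
\min_{v\in\Uad}\ J(y,v):=\frac12\int_Q|y-y_d|^2\dq+\frac\mu2\int_{\omega_T}|v|^2\dq,
\end{equation}
where $\mu>0$ and, for given real numbers $\alpha<\beta$,
\[
\Uad:=\{v\in L^\infty(\omega_T):\alpha\le v\le\beta\ \text{a.e.}\}.
\]
The state $y$ is determined from the control $v$ by
\begin{equation}\label{model}
\left\{
\begin{array}{rcll}
y_t-\Delta y+a(l(y))\,y&=&v\chi_\omega&\text{in }Q,\\
\partial_\nu y&=&0&\text{on }\Sigma,\\
y(0)&=&y^0&\text{in }\Omega,
\end{array}
\right.
\qquad l(y)(t):=\int_\Omega y(x,t)\dx.
\end{equation}
One may think of $y$ as the density of a population whose death rate depends on its total mass $l(y)$. The following hypothesis is in force throughout.

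\begin{assumption}\label{ass}
We have $y^0\in L^2(\Omega)$, $y_d\in L^2(Q)$ and $a\in\C^2(\R)$, and there is a constant $a_1$ such that $0\le a\le a_1$ on $\R$.
\end{assumption}

\begin{remark}
The optimality conditions of \cite{KDM} require in addition that $a$ be nondecreasing, that $\inf a>0$, and that $a'$, $a''$, $y^0$ and $y_d$ be bounded. Their setting is therefore contained in ours.
\end{remark}

Problem \eqref{opt}--\eqref{model} was analysed by Kenne, Djomegne and Mophou \cite{KDM}, whose paper is the closest earlier work and contains the only earlier proof known to us. It culminates in \cite[Theorem 6.5]{KDM}, which derives quadratic growth of the cost in $L^2(\omega_T)$ from positivity of its Hessian on the critical cone. In that proof the state is constructed by Schauder's theorem and bounded by a level-set iteration. The cost is differentiated in $L^\infty(\omega_T)$, and its derivatives are then extended to $L^2(\omega_T)$. Bounds and Lipschitz estimates for the state and the adjoint state serve to pass to the limit in each term of the Hessian. Finally, a two-norm theorem of Casas and Tr\"oltzsch \cite{CT} is applied.

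We prove the same result, as Theorem \ref{main}, with none of these steps. Two observations replace them.
\begin{itemize}
\item Integration of \eqref{model} over $\Omega$ gives the closed equation $m'+a(m)m=\int_\omega v\dx$ for the mass $m=l(y)$. Once $m$ is known, an integrating factor turns \eqref{model} into the heat equation. The resulting formula \eqref{formula} shows that the tracking term is of class $\C^2$ and weakly sequentially continuous on the whole of $L^2(\omega_T)$.
\item On bounded sets, the Hessian of such a functional is a uniform limit of weakly sequentially continuous functions, so it is weakly sequentially continuous too. This is all that the sufficient condition needs, and there is no need to compute the Hessian.
\end{itemize}
The proof of Theorem \ref{main} thus uses one norm on the controls, no adjoint state and no $L^\infty$ estimate. Apart from standard embeddings, its only input from partial differential equations is the $L^2$ theory of the linear heat equation. For completeness we also recover the well-posedness theorems, the existence of optimal controls, the adjoint representation of the derivatives and the necessary conditions of \cite{KDM}. No result of \cite{KDM} or \cite{CT} is used.

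The individual ideas are classical. Removing a mortality term that depends on the total population by means of a scalar factor is the method of separable models in population dynamics; see Busenberg and Iannelli \cite{BI} and Ani\c{t}a \cite{An}. That derivatives inherit complete continuity is a principle found in the books of Vainberg \cite{Va} and Krasnosel'skii \cite{Kr}, and Lemma \ref{hess} is an instance of it. The arguments of Section \ref{second} are the usual ones for Legendre forms and polyhedric constraints; see \cite{Bo,BS,CW}, and \cite{CT} for the isolation of stationary points. Our contribution is to combine these ideas so that the estimates of \cite{KDM} become unnecessary.

Section \ref{prelim} recalls the linear theory and Section \ref{existence} solves the state equation. Optimal controls are obtained in Section \ref{control}. Section \ref{first} treats differentiability and first-order conditions, Section \ref{second} treats second-order conditions, and Section \ref{conclusion} comments on the scope of the method.

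\section{Preliminary results}\label{prelim}

Let $H:=L^2(\omega_T)$, with norm $\|\cdot\|$. Elements of $H$ are extended by zero to $Q$, and we drop the factor $\chi_\omega$. Let
\[
W:=W(0,T)=\{z\in L^2(0,T;H^1(\Omega)):z_t\in L^2(0,T;H^1(\Omega)^\star)\},
\]
with its usual Hilbert norm. Given $f\in L^2(Q)$, a \emph{weak solution} of $z_t-\Delta z=f$ with Neumann condition is a function $z\in W$ such that
\begin{equation}\label{weak}
\langle z_t,\phi\rangle+\int_\Omega\nabla z\cdot\nabla\phi\dx=\int_\Omega f\phi\dx
\quad\text{for all }\phi\in H^1(\Omega)\text{ and a.e. }t.
\end{equation}
All parabolic equations below carry the Neumann condition and are understood in this sense, with the zero-order terms moved into $f$. Since $a$ is bounded, this is equivalent for \eqref{model} to the time-integrated formulation of \cite[Definition 3.1]{KDM}.

We use three textbook facts; see \cite{Li,Tr} for (H1) and (H2), and \cite[Chapter 4]{Ou} for (H3).
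\begin{itemize}
\item[(H1)] The embedding $W\subset\C([0,T];L^2(\Omega))$ is continuous and the embedding $W\subset L^2(Q)$ is compact.
\item[(H2)] For $z^0\in L^2(\Omega)$ and $f\in L^2(Q)$, the problem $z_t-\Delta z=f$, $z(0)=z^0$ has exactly one weak solution $z=P(z^0,f)$. The linear operator $P:L^2(\Omega)\times L^2(Q)\to W$ is bounded.
\item[(H3)] The Neumann heat semigroup is contractive on $L^\infty(\Omega)$. Hence, by Duhamel's formula, $\|P(z^0,f)(t)\|_{L^\infty(\Omega)}\le\|z^0\|_{L^\infty(\Omega)}+t\|f\|_{L^\infty(\Omega\times(0,t))}$ for bounded data.
\end{itemize}
Fact (H3) serves only for the statements on bounded solutions. We also note that multiplication by a function of $t$ is a bounded bilinear map $\C^1[0,T]\times X\to X$ for $X=L^2(Q)$ and for $X=W$.

\begin{lemma}\label{linear}
Let $c\in\C[0,T]$ with $0\le c\le a_1$, and put $E(t):=\exp\int_0^tc\ds$. For $z^0\in L^2(\Omega)$ and $f\in L^2(Q)$, the problem $z_t-\Delta z+cz=f$, $z(0)=z^0$ has the unique weak solution
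\[
z=P_c(z^0,f):=E^{-1}P(z^0,Ef).
\]
It satisfies $\|z\|_W\le C(\|z^0\|_{L^2(\Omega)}+\|f\|_{L^2(Q)})$ with $C=C(\Omega,T,a_1)$. If the data are bounded, then $\|z\|_{L^\infty(Q)}\le\|z^0\|_{L^\infty(\Omega)}+T\|f\|_{L^\infty(Q)}$.
\end{lemma}

\begin{proof}
For $z\in W$ we have $(Ez)_t-\Delta(Ez)=E(z_t-\Delta z+cz)$, so (H2) gives existence, uniqueness and the formula. The first estimate holds because the $\C^1$ norms of $E$ and $E^{-1}$ are bounded in terms of $a_1$ and $T$. The second follows from (H3), because $1\le E(s)\le E(t)$ for $s\le t$.
\end{proof}

\section{Existence results}\label{existence}

Put $b(r):=a(r)r$. For any $\psi\in\C^2(\R)$, the map $m\mapsto\psi\circ m$ is of class $\C^2$ on $\C[0,T]$, by the uniform continuity of $\psi''$ on bounded intervals. We begin with the integrated form of the equation for the mass.

\begin{lemma}\label{mass}
The map $\Phi(m)(t):=m(t)+\int_0^tb(m(s))\ds$ is a $\C^2$ diffeomorphism of $\C[0,T]$ onto itself.
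\end{lemma}

\begin{proof}
Given $g\in\C[0,T]$, the substitution $p=m-g$ turns $\Phi(m)=g$ into
\[
p'=-b(p+g(t)),\qquad p(0)=0.
\]
The right-hand side is continuous, locally Lipschitz in $p$, and bounded in modulus by $a_1(|p|+\max|g|)$. By the Picard--Lindel\"of theorem there is exactly one solution on $[0,T]$, so $\Phi$ is bijective. Moreover $\Phi$ is of class $\C^2$, with $\Phi'(m)\delta=\delta+\int_0^{\cdot}b'(m)\delta\ds$. The substitution $p=\delta-g$ turns $\Phi'(m)\delta=g$ into the linear problem $p'=-b'(m)(p+g)$, $p(0)=0$, so $\Phi'(m)$ is bijective as well. The inverse function theorem now applies at every point.
\end{proof}

For $v\in H$ define
\begin{equation}\label{chain}
g_v(t):=\int_\Omega y^0\dx+\int_0^t\!\!\int_\omega v\dx\ds,\qquad
m_v:=\Phi^{-1}(g_v),\qquad
E_v(t):=\exp\int_0^ta(m_v)\ds.
\end{equation}

\begin{theorem}\label{state}
Under Assumption \ref{ass}, for every $v\in H$ problem \eqref{model} has exactly one weak solution, namely
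\begin{equation}\label{formula}
y=G(v):=E_v^{-1}\,P(y^0,E_vv).
\end{equation}
It satisfies $\|y\|_W\le C(\|y^0\|_{L^2(\Omega)}+\|v\|)$ with $C=C(\Omega,T,a_1)$. If $y^0$ and $v$ are bounded, then
\begin{equation}\label{sup}
\|y\|_{L^\infty(Q)}\le\|y^0\|_{L^\infty(\Omega)}+T\|v\|_{L^\infty(\omega_T)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $y$ be a weak solution. The test function $\phi=1$ in \eqref{weak} gives $\Phi(l(y))=g_v$, so $l(y)=m_v$. Thus $y$ solves the linear problem of Lemma \ref{linear} with $c=a(m_v)$, and \eqref{formula} follows.

Conversely, define $y$ by \eqref{formula}, so that $y_t-\Delta y+a(m_v)y=v$ and $y(0)=y^0$. Testing with $\phi=1$ shows that $l(y)$ solves the linear problem
\[
\xi'+a(m_v)\xi=\int_\omega v\dx,\qquad\xi(0)=\int_\Omega y^0\dx.
\]
By definition $m_v$ solves it too. Hence $l(y)=m_v$, and $y$ solves \eqref{model}. The estimates are those of Lemma \ref{linear}.
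\end{proof}

\begin{remark}
The constant in the analogue of \eqref{sup} is written $C(n)$ in \cite[Theorem 3.5]{KDM}. Some dependence on $T$ or on $a$ is unavoidable: if $\omega=\Omega$, $y^0=0$, $v=1$ and $a$ is a small constant, then $y(T)$ is close to $T$.
\end{remark}

\begin{remark}\label{general}
Theorems 3.2 and 3.4 of \cite{KDM} concern the auxiliary equation
\[
y_t-\Delta y+a(l(y))y+\tilde a\,l(y)=f,\qquad y(0)=y^0,
\]
with $\tilde a\in L^\infty(Q)$ and $f\in L^2(Q)$. We do not need it, but the same proof covers it. The mass must solve $m'+b(m)+l(\tilde a)m=l(f)$ with $m(0)=\int_\Omega y^0\dx$. This Carath\'eodory equation is locally Lipschitz and of linear growth in $m$, so it has a unique solution on $[0,T]$. As $mb(m)\ge0$, Gronwall's lemma gives
\[
\max|m|\le e^{T|\Omega|\|\tilde a\|_{L^\infty(Q)}}\big(\|y^0\|_{L^1(\Omega)}+\|f\|_{L^1(Q)}\big).
\]
Any solution must then equal $y=P_{a(m)}(y^0,f-\tilde am)$. This function is a solution, because $l(y)$ and $m$ both solve $\xi'+a(m)\xi=l(f)-l(\tilde a)m$ with the same initial value. Lemma \ref{linear} bounds $y$ linearly in terms of $(y^0,f)$ in $W$, and also in $L^\infty(Q)$ when these data are bounded.
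\end{remark}

\section{Resolution of the optimization problem}\label{control}

By Theorem \ref{state}, problem \eqref{opt} amounts to minimizing over $\Uad$ the reduced cost
\[
\J(v):=F(v)+\frac\mu2\|v\|^2,\qquad F(v):=\frac12\|G(v)-y_d\|_{L^2(Q)}^2.
\]
Both functionals are defined on all of $H$. From now on, \emph{weakly continuous} means weakly sequentially continuous.

\begin{definition}
Let $1\le p\le\infty$. A control $u\in\Uad$ is an \emph{$L^p$-local solution} if it minimizes $\J$ on the intersection of $\Uad$ with some ball of $L^p(\omega_T)$ centred at $u$.
\end{definition}

Since $\omega_T$ has finite measure, every $L^p$-local solution is an $L^\infty$-local solution.

\begin{proposition}\label{wc}
If $v_k\rightharpoonup v$ in $H$, then $G(v_k)\to G(v)$ in $L^2(Q)$. In particular, $F$ is weakly continuous.
\end{proposition}

\begin{proof}
The functions $g_{v_k}$ converge pointwise to $g_v$. They are equicontinuous, since $|g_{v_k}(t)-g_{v_k}(s)|\le(|\omega||t-s|)^{1/2}\|v_k\|$, so they converge uniformly. By Lemma \ref{mass}, $m_{v_k}\to m_v$ uniformly, and hence $E_{v_k}^{\pm1}\to E_v^{\pm1}$ uniformly. Therefore $E_{v_k}v_k\rightharpoonup E_vv$ in $L^2(Q)$. By (H1) and (H2), $P$ is compact as an operator into $L^2(Q)$, so \eqref{formula} gives the claim.
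\end{proof}

\begin{theorem}
Under Assumption \ref{ass}, problem \eqref{opt}--\eqref{model} has a solution.
\end{theorem}

\begin{proof}
The set $\Uad$ is nonempty, bounded, closed and convex in $H$, hence weakly sequentially compact. By Proposition \ref{wc}, $\J$ is weakly sequentially lower semicontinuous.
\end{proof}

\section{Optimality conditions}\label{first}

\subsection{Regularity of the control-to-state operator and of the cost}

\begin{proposition}\label{smooth}
The map $G:H\to W$ is of class $\C^2$. Consequently $F$ and $\J$ are of class $\C^2$ on $H$.
\end{proposition}

\begin{proof}
We follow the chain \eqref{chain}. The map $v\mapsto g_v$ is continuous and affine from $H$ to $\C[0,T]$. By Lemma \ref{mass}, $v\mapsto a(m_v)$ is of class $\C^2$ from $H$ to $\C[0,T]$. Integration from $0$ is bounded and linear from $\C[0,T]$ to $\C^1[0,T]$, and the exponential is smooth on the Banach algebra $\C^1[0,T]$. Thus $v\mapsto E_v^{\pm1}$ is of class $\C^2$ from $H$ to $\C^1[0,T]$. The remaining operations in \eqref{formula} are two bounded bilinear multiplications and the bounded linear operator $P$.
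\end{proof}

We write $\J''(u)h^2$ for $\J''(u)[h,h]$. For fixed $u\in H$,
\begin{equation}\label{split}
\J''(u)h^2=\mu\|h\|^2+K(h),\qquad K(h):=F''(u)[h,h].
\end{equation}

\begin{lemma}\label{hess}
For every $u\in H$, the quadratic form $K$ is weakly continuous on $H$.
\end{lemma}

\begin{proof}
For $\tau>0$, the function
\[
K_\tau(h):=\frac2{\tau^2}\big(F(u+\tau h)-F(u)-\tau F'(u)h\big)
\]
is weakly continuous by Proposition \ref{wc}. By Taylor's formula in $H$, $K_\tau\to K$ uniformly on bounded sets as $\tau\downarrow0$. Weakly convergent sequences are bounded, so the limit $K$ is weakly continuous.
\end{proof}

\subsection{The adjoint equation}

This subsection shows that $\J'(u)$ and $\J''(u)$ are given by the formulas of \cite{KDM}. It is not used in the proof of Theorem \ref{main}.

Fix $u\in H$ and put $y:=G(u)$, $m:=l(y)$ and $z_h:=G'(u)h$. The map $z\mapsto a(l(z))z$ is of class $\C^2$ from $W$ to $L^2(Q)$, because $l:W\to\C[0,T]$ is bounded and linear. We may therefore differentiate \eqref{model} twice with respect to the control. With
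\[
Lz:=z_t-\Delta z+a(m)z+a'(m)\,l(z)\,y,
\]
we find that $z_h$ and $z_{hk}:=G''(u)[h,k]$ vanish at $t=0$ and satisfy
\begin{equation}\label{lin}
Lz_h=h,\qquad
Lz_{hk}=R_{hk}:=-a'(m)\big(l(z_h)z_k+l(z_k)z_h\big)-a''(m)\,l(z_h)\,l(z_k)\,y.
\end{equation}
These conditions determine $z_h$ and $z_{hk}$. Indeed, if $Lz=0$ and $z(0)=0$, then $l(z)'+b'(m)l(z)=0$, so $l(z)=0$, and then $z=0$ by Lemma \ref{linear}.

\begin{proposition}\label{adj}
The adjoint problem
\begin{equation}\label{adjoint}
-q_t-\Delta q+a(m)q+a'(m)\,l(yq)=y-y_d,\qquad q(T)=0,
\end{equation}
has exactly one weak solution $q\in W$, which is bounded if $y^0$, $y_d$ and $u$ are bounded. For all $h,k\in H$,
\begin{align}
\J'(u)h&=\int_{\omega_T}(q+\mu u)h\dq,\label{grad}\\
\J''(u)[h,k]&=\int_Q(z_hz_k+R_{hk}\,q)\dq+\mu\int_{\omega_T}hk\dq.\label{hessian}
\end{align}
\end{proposition}

\begin{proof}
Lemma \ref{linear}, with time reversed, gives a unique $p\in W$ with $-p_t-\Delta p+a(m)p=y-y_d$ and $p(T)=0$. If $q$ solves \eqref{adjoint}, then $\theta:=q-p$ solves the same problem with right-hand side $-a'(m)l(yq)$, a continuous function of $t$ alone. That problem has a solution independent of $x$, so $\theta=\theta(t)$ by uniqueness. For such a $\theta$ we have $l(y(p+\theta))=l(yp)+m\theta$. Hence $p+\theta$ solves \eqref{adjoint} if and only if
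\[
-\theta'+b'(m)\theta=-a'(m)\,l(yp),\qquad\theta(T)=0.
\]
This linear equation has exactly one solution, which is of class $\C^1$. If $y^0$, $y_d$ and $u$ are bounded, then so are $y$, $p$ and $q$, by \eqref{sup} and Lemma \ref{linear}.

Let $z\in W$ satisfy $z(0)=0$ and $Lz=f\in L^2(Q)$. Test this equation with $q$, test \eqref{adjoint} with $z$, and integrate by parts in time. Both nonlocal terms contribute $\int_0^Ta'(m)l(z)l(yq)\dt$, so
\[
\int_Q(y-y_d)z\dq=\int_Qfq\dq.
\]
By the chain rule, $F'(u)h=\int_Q(y-y_d)z_h\dq$ and $F''(u)[h,k]=\int_Q\big(z_hz_k+(y-y_d)z_{hk}\big)\dq$. Now \eqref{lin} gives \eqref{grad} and \eqref{hessian}.
\end{proof}

\subsection{First order necessary optimality conditions}

We call $u\in\Uad$ \emph{stationary} if
\begin{equation}\label{vi}
\J'(u)(v-u)\ge0\qquad\text{for all }v\in\Uad.
\end{equation}
Let $d:=(q+\mu u)|_{\omega_T}$ be the gradient of $\J$ at $u$, and let $\Pi$ be the projection of $\R$ onto $[\alpha,\beta]$.

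\begin{theorem}\label{fo}
Under Assumption \ref{ass}, every $L^\infty$-local solution is stationary. Every stationary control $u$ satisfies, almost everywhere in $\omega_T$,
\begin{equation}\label{sign}
u=\alpha\ \text{ where }d>0,\qquad u=\beta\ \text{ where }d<0,
\end{equation}
that is, $u=\Pi(-q/\mu)$.
\end{theorem}

\begin{proof}
For \eqref{vi}, differentiate $\tau\mapsto\J(u+\tau(v-u))$ at $\tau=0^+$. Next choose $v=\alpha$ where $d>0$, $v=\beta$ where $d<0$, and $v=u$ elsewhere. Then $d(v-u)\le0$, while its integral is nonnegative by \eqref{vi}. So $d(v-u)=0$ a.e., which is \eqref{sign}.
\end{proof}

\section{Second order optimality conditions}\label{second}

\begin{definition}
For a stationary control $u$, the cone of feasible directions and the critical cone are
\[
S(u):=\{\lambda(v-u):\lambda>0,\ v\in\Uad\},\qquad
C(u):=\{h\in\overline{S(u)}:\J'(u)h=0\},
\]
the closure being taken in $H$.
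\end{definition}

These are the cones of \cite{KDM}. The set $S(u)$ is convex, so $\overline{S(u)}$ is weakly closed.

\subsection{Second order necessary optimality conditions}

\begin{proposition}
Under Assumption \ref{ass}, let $u$ be stationary. Then $C(u)$ consists of those $h\in H$ that satisfy, almost everywhere,
\begin{equation}\label{cone}
h\ge0\ \text{ where }u=\alpha,\qquad h\le0\ \text{ where }u=\beta,\qquad h=0\ \text{ where }d\ne0.
\end{equation}
If $u$ is an $L^\infty$-local solution, then $\J''(u)h^2\ge0$ for all $h\in C(u)$.
\end{proposition}

\begin{proof}
Let $h\in C(u)$. The two sign conditions hold on $S(u)$, hence on its closure. With \eqref{sign} they give $dh\ge0$. Since $dh$ has integral zero, it vanishes a.e., and \eqref{cone} holds.

Conversely, let $h$ satisfy \eqref{cone} and put $h_k:=k\big(\Pi(u+h/k)-u\big)\in S(u)$. Then $|h_k|\le|h|$, and at almost every point $h_k=h$ for large $k$. So $h_k\to h$ in $H$ and $\J'(u)h_k=\J'(u)h=0$. In particular $h\in C(u)$.

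The function $h_k$ is bounded, and $u+\tau h_k\in\Uad$ for $0<\tau\le1/k$. If $u$ is an $L^\infty$-local solution, then for small $\tau$,
\[
0\le\J(u+\tau h_k)-\J(u)=\frac{\tau^2}2\J''(u)h_k^2+o(\tau^2).
\]
Thus $\J''(u)h_k^2\ge0$, and we let $k\to\infty$.
\end{proof}

\subsection{Second order sufficient optimality conditions}

The inequality \eqref{growth} below is the conclusion of \cite[Theorem 6.5]{KDM}.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, let $u\in\Uad$ satisfy \eqref{vi} and
\begin{equation}\label{ssc}
\J''(u)h^2>0\qquad\text{for all }h\in C(u)\setminus\{0\}.
\end{equation}
Then there exist $\gamma,\eta>0$ such that every $v\in\Uad$ with $\|v-u\|_{L^2(\omega_T)}\le\gamma$ satisfies
\begin{equation}\label{growth}
\J(v)\ge\J(u)+\frac\eta2\|v-u\|_{L^2(\omega_T)}^2.
\end{equation}
In particular, $u$ is a strict $L^2$-local solution. Moreover, this ball contains no other stationary control.
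\end{theorem}

\begin{proof}
\textbf{Step 1.} We claim that there exist $\gamma,\eta>0$ such that
\begin{equation}\label{mono}
\J'(v)(v-u)\ge\eta\|v-u\|^2\qquad\text{for all }v\in\Uad\text{ with }\|v-u\|\le\gamma.
\end{equation}
If not, there are $u_k=u+\rho_kh_k\in\Uad$ with $0<\rho_k\le1/k$, $\|h_k\|=1$ and $\J'(u_k)h_k<\rho_k/k$. Along a subsequence $h_k\rightharpoonup h$, where $h\in\overline{S(u)}$ and $\|h\|\le1$. By Proposition \ref{smooth}, $\J'$ is Fr\'echet differentiable at $u$ in the norm of $H$. Hence, by \eqref{split},
\[
\frac1k>\frac{\J'(u_k)h_k}{\rho_k}=\frac{\J'(u)h_k}{\rho_k}+\mu+K(h_k)+o(1).
\]
Here $\J'(u)h_k\ge0$ by \eqref{vi}, and $K(h_k)\to K(h)$ by Lemma \ref{hess}. It follows that $0\le\J'(u)h_k=O(\rho_k)$, so $\J'(u)h=0$ and $h\in C(u)$. It also follows that
\[
\mu+K(h)\le0.
\]
As $\mu>0$ and $K(0)=0$, this forces $h\ne0$. But then $\J''(u)h^2=\mu\|h\|^2+K(h)\le\mu+K(h)\le0$ contradicts \eqref{ssc}.

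\textbf{Step 2.} Let $v\in\Uad$ with $\|v-u\|\le\gamma$. Applying \eqref{mono} to $u+\tau(v-u)$ for $0<\tau\le1$, we get
\[
\J(v)-\J(u)=\int_0^1\J'(u+\tau(v-u))(v-u)\,\mathrm{d}\tau\ge\int_0^1\eta\tau\|v-u\|^2\,\mathrm{d}\tau=\frac\eta2\|v-u\|^2.
\]
If $v$ is itself stationary, then $\J'(v)(v-u)\le0$, and \eqref{mono} gives $v=u$.
\end{proof}

\section{Concluding remarks}\label{conclusion}

The two-norm discrepancy does not arise for \eqref{opt}--\eqref{model}, in any dimension. The nonlinearity acts only on the mass, a continuous function of time that depends twice continuously differentiably on the control in $L^2(\omega_T)$. The proof of Theorem \ref{main} uses only that $\mu>0$, that $\Uad$ is convex, and that $F$ is of class $\C^2$ and weakly continuous on $H$. It therefore applies unchanged to any convex set of controls in $H$.

The reduction to a scalar equation relies on the structure of \eqref{model}. With Dirichlet conditions, or with a rate $a$ that depends on $x$, the equation for the mass is no longer closed, and we make no claim about those cases.

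\begin{thebibliography}{99}

\bibitem{An} S. Ani\c{t}a, \emph{Analysis and Control of Age-Dependent Population Dynamics}, Kluwer, Dordrecht, 2000.

\bibitem{Bo} J. F. Bonnans, Second-order analysis for control constrained optimal control problems of semilinear elliptic systems, \emph{Appl. Math. Optim.} 38 (1998), 303--325.

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{BI} S. Busenberg and M. Iannelli, Separable models in age-dependent population dynamics, \emph{J. Math. Biol.} 22 (1985), 145--173.

\bibitem{CT} E. Casas and F. Tr\"oltzsch, Second order analysis for optimal control problems: improving results expected from abstract theory, \emph{SIAM J. Optim.} 22 (2012), 261--279.

\bibitem{CW} C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, \emph{SIAM J. Optim.} 28 (2018), 2097--2130.

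\bibitem{KDM} C. Kenne, L. Djomegne and G. Mophou, Optimal control of a parabolic equation with a nonlocal nonlinearity, arXiv:2306.14559 (2023). Statement numbers refer to this version.

\bibitem{Kr} M. A. Krasnosel'skii, \emph{Topological Methods in the Theory of Nonlinear Integral Equations}, Pergamon, Oxford, 1964.

\bibitem{Li} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, Berlin, 1971.

\bibitem{Ou} E. M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, Princeton, 2005.

\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, Providence, 2010.

\bibitem{Va} M. M. Vainberg, \emph{Variational Methods for the Study of Nonlinear Operators}, Holden-Day, San Francisco, 1964.

\end{thebibliography}

\end{document}
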